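# A Short Proof and a Correction of the Cross-Validation Theorem for Nonstationary Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

Sun and Li (2011) derived the limit of the least squares cross-validated (CV) bandwidth in a varying-coefficient regression with one integrated regressor, a stationary mixing covariate, and exogenous errors. This article shows that one assumption of their main theorem, a uniform Brownian approximation, cannot hold, and that their limit formula is false without it. It then gives an elementary proof of a corrected theorem. Three conditions replace the approximation: a second-moment bound on the increments of the regressor, bounded pair densities for the covariate, and either a Lipschitz kernel or a Riemann integrable kernel with a search grid of polylogarithmic size. For a search between orders $n^{-1}(\ln n)^2$ and $n^{-1/3}$ and a nonvanishing bias constant, their rates $n^{-1/2}$ (local constant) and $n^{-2/5}$ (local linear) are confirmed. The limiting constants are random, but only through the path of the regressor.

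KEY WORDS: Cross-validation; Degenerate U-statistic; Functional cointegration; Linear smoother.

## 1. INTRODUCTION

Cross-validation is the standard way to let the data choose a kernel bandwidth. Its optimality has been established for independent data (Härdle and Marron 1985), mixing data (Hart and Vieu 1990), and recurrent Markov chains (Bandi, Corradi, and Wilhelm 2016). Sun and Li (2011), henceforth SL, studied it in the model

$$Y_t=X_t\beta(Z_t)+u_t,\qquad 1\le t\le n,\tag{1.1}$$

where $X_t$ is a scalar $I(1)$ process and $Z_t$ is stationary. The local constant (LC) and local linear (LL) estimators of $\beta(z)$ are the values of $\theta_0$ that minimize

$$\sum_s\bigl[Y_s-X_s\{\theta_0+\theta_1(Z_s-z)\}\bigr]^2K\Bigl(\frac{Z_s-z}{h}\Bigr),\tag{1.2}$$

with $\theta_1=0$ in the LC case. SL found that the CV bandwidth stays random in the limit, and that its order differs between the two estimators. Phillips and Wang (2023) and Wang and Phillips (2024) later developed the limit theory of these estimators at a fixed $z$, including the random part of the bias. We know of no other proof of SL's main result, their Theorem 2.1, and of no earlier correction of it.

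A correction is needed. SL represent the estimation error at every $z$ by the same two Brownian motions, but kernel sums at distinct points are asymptotically uncorrelated. The CV function averages over $z$, so their squared stochastic integrals must be replaced by conditional expectations. As printed, their theorem is true only because its hypotheses are inconsistent. We prove this, and we prove the corrected theorem under their remaining hypotheses and Conditions C1–C3 below.

The same observation simplifies the proof. Given the regressors, the CV function is a quadratic polynomial in the errors. Its mean is found from laws of large numbers, and its fluctuation is bounded by matrix norms. The argument uses no stochastic integral, strong approximation, law of the iterated logarithm, Brownian modulus of continuity, or cited uniform convergence theorem. It also supplies two steps that SL assert without proof: the bound on the cross term, and the uniformity in $h$ needed to locate the minimizer.

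The individual devices are classical. Conditioning on the design follows the theory of linear smoothers (e.g., Li 1987). Freezing $X_t/\sqrt n$ on time intervals is due to Hansen (1992) and is used by SL. The isolated-index bound for U-statistics follows Yoshihara (1976) and Arcones (1998). The dyadic expansion is that of Rademacher and Menshov, and bounding a supremum by an integrated derivative is familiar from Gallagher (1967).

Section 2 gives the conditions and results and compares them with the printed statement. Appendix A proves the main theorem. Appendix B adapts the proof to the LL estimator.

## 2. CROSS-VALIDATION WITH AN $I(1)$ REGRESSOR

### 2.1 The Criterion and the Conditions

Let $\hat\beta_{-t}$ be the estimator of $\beta(Z_t)$ computed without observation $t$, and let $M_t=M(Z_t)$ be a weight. The selected bandwidth minimizes

$$CV(h)=n^{-2}\sum_t(Y_t-X_t\hat\beta_{-t})^2M_t$$

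over a nonrandom set $\mathcal H_n$. Equivalently, it minimizes $CV_0(h)=CV(h)-n^{-2}\sum_tu_t^2M_t$. Write

$$x_t=X_t/\sqrt n,\quad Q_j=n^{-1}\sum_tx_t^j,\quad \nu_j=\int v^jK^2(v)\,dv,\quad\kappa_2=\int v^2K(v)\,dv.$$

The following assumptions are retained from SL.

**A1** $\{Z_t\}$ is strictly stationary and $\beta$-mixing, with coefficients $\tau_k=O(k^{-a})$ for some $a>3$. The weight satisfies $0\le M\le1$ and $\int M>0$, and vanishes outside a compact set $\mathcal M$. The density $f$ of $Z_t$ is positive and continuously differentiable on a compact neighborhood $U$ of $\mathcal M$.

**A2** $\beta$ is twice continuously differentiable on $U$.

**A3** $\{u_t\}$ is independent of $\{(X_t,Z_t)\}$. It is a martingale difference sequence with conditional variance $\sigma_u^2>0$, and $\sup_tE|u_t|^q<\infty$ for some $q>2$.

**A4** $K$ is a bounded symmetric density that vanishes outside $[-1,1]$.

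**A5** The endpoints $\underline h,\bar h$ of $\mathcal H_n$ satisfy $n\underline h/(\ln n)^2\to\infty$ and $n\bar h^3\to0$.

**A6°** $x_{[nr]}\Rightarrow B_x(r)$ on $[0,1]$, where $B_x$ is a nondegenerate Brownian motion.

These are no stronger than SL's A1–A5 and A6\*(i), once their smoothness conditions are read on a neighborhood of $\mathcal M$ and their moment bound is read as nonrandom. Their A6\*(ii) is dropped in favor of three conditions.

**C1** $E(X_t-X_s)^2\le C|t-s|$.

**C2** The densities of $(Z_s,Z_t)$, $s\ne t$, are uniformly bounded on $U\times U$.

**C3** Either (a) $K$ is Lipschitz on $\mathbb R$ and $\mathcal H_n=[\underline h,\bar h]$, or (b) $K$ is Riemann integrable and $\mathcal H_n$ has $O((\ln n)^C)$ points.

Condition C1 holds whenever $\Delta X_t$ is centered and stationary with absolutely summable autocovariances. The dependence between $\{X_t\}$ and $\{Z_t\}$ is unrestricted. Case C3(b) includes a single bandwidth sequence.

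Conditions like C2 and C3(a) are among the hypotheses of the theorems of Hansen (2008) that SL apply, and neither can simply be omitted. If the $Z_t$ come in identical consecutive pairs, as A1 permits, the variance of the centered bias sum is twice the value that SL use. As for the kernel, changing it on a symmetric dense $G_\delta$ null set preserves A4 and the $\nu_j$. By Baire's theorem, such a change can make $CV(h)$ equal the criterion of another kernel on a dense set of $h$. We do not treat a continuous search with a discontinuous kernel.

Say that $\mathcal H_n$ *covers the rate* $n^{-\alpha}$ if $n^\alpha\underline h\to0$, $n^\alpha\bar h\to\infty$, and, in case (b), the ratios of neighboring points tend uniformly to 1. The interval used by SL, with endpoints of orders $n^{-0.6}$ and $n^{-0.4}$, satisfies A5 and covers $n^{-1/2}$.

### 2.2 Main Results

**Theorem 2.1.** Assume A1–A5, A6°, C1–C3, and $\int M\beta'^2>0$. For the LC estimator:

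(i) Uniformly in $h\in\mathcal H_n$, $CV_0(h)=CV_{lc}(h)+o_p\bigl(h/n+(n^2h)^{-1}\bigr)$, where

$$CV_{lc}(h)=\frac hn\,\nu_2\,\frac{Q_4}{Q_2}\int M\beta'^2+\frac{\sigma_u^2\nu_0}{n^2h}\int M.\tag{2.1}$$

(ii) If $\mathcal H_n$ covers the rate $n^{-1/2}$, then

$$\sqrt n\,\hat h_{lc}-\sigma_u\left(\frac{Q_2\,\nu_0\int M}{Q_4\,\nu_2\int M\beta'^2}\right)^{1/2}\xrightarrow{p}0.\tag{2.2}$$

**Theorem 2.2.** Assume A1–A5, A6°, C1–C3, and $\int Mf\beta''^2>0$. For the LL estimator:

(i) Uniformly in $h\in\mathcal H_n$,

$$CV_0(h)=\frac{h^4}{4}\kappa_2^2Q_2\int Mf\beta''^2+\frac{\sigma_u^2\nu_0}{n^2h}\int M+o_p\bigl(h^4+(n^2h)^{-1}\bigr).$$

(ii) If $\mathcal H_n$ covers the rate $n^{-2/5}$, then

$$n^{2/5}\hat h_{ll}-\left(\frac{\sigma_u^2\nu_0\int M}{\kappa_2^2Q_2\int Mf\beta''^2}\right)^{1/5}\xrightarrow{p}0.$$

By A6°, $(Q_2,Q_4)$ converges in law to $(B_{x,(2)},B_{x,(4)})$, where $B_{x,(j)}=\int_0^1B_x^j$. Under SL's coupling A6\*(i) the convergence is in probability, so $B_{x,(j)}$ may replace $Q_j$ in both theorems. Both limiting constants are nondegenerate, because Wiener measure has full support.

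### 2.3 Comparison With the Printed Statement

Let $\xi_n(z)=(nh)^{-1/2}\sum_tu_tK((Z_t-z)/h)$. At $r=1$, SL's Assumption A6\*(ii) requires random variables $\xi(z)$ such that

$$E\xi(z)^2=\sigma_u^2\nu_0f(z),\qquad\sup_{z\in\mathcal M}|\xi_n(z)-\xi(z)|\xrightarrow{p}0.\tag{2.3}$$

**Proposition 2.3.** Under A1, A3, A4, and $h\to0$, (2.3) is impossible.

*Proof.* By A3,

$$E\xi_n(z)\xi_n(z')=\frac{\sigma_u^2}{h}\int K\Bigl(\frac{y-z}h\Bigr)K\Bigl(\frac{y-z'}h\Bigr)f(y)\,dy.$$

This tends to $\sigma_u^2\nu_0f(z)$ if $z=z'$, and is eventually zero otherwise. Convergence in probability together with convergence of second moments gives convergence in $L^2$. So (2.3) forces $E\xi(z)\xi(z')=0$ for $z\ne z'$.

For each large $n$, $\xi_n$ is $L^2$-continuous on $\mathcal M$, by continuity of translation. Its uniform limit $\xi$ is therefore continuous in probability. Since $E\xi(z)^2$ is continuous, $\xi$ is $L^2$-continuous. At an accumulation point $z$ of $\mathcal M$ we obtain $E\xi(z)^2=\lim_{z'\to z}E\xi(z)\xi(z')=0$, a contradiction. ∎

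Thus SL's Theorems 2.1 and 2.2 hold as printed, but vacuously. Deleting the assumption does not rescue the formula. Their (2.10) has

$$\Bigl(\int_0^1B_x\,dW_u\Bigr)^2\quad\text{and}\quad\Bigl(\int_0^1B_x^2\,dW_\beta\Bigr)^2$$

where (2.2) has $Q_2$ and $Q_4$, with $W_u,W_\beta,B_x$ independent. Their limit is therefore ours multiplied by the absolute value of an independent standard Cauchy variable. The two laws differ, as one sees by comparing the characteristic functions of their logarithms near zero. Hence their formula fails in every model covered by Theorem 2.1(ii), including the one in which $\Delta X_t$, $Z_t$, and $u_t$ are independent iid normal sequences.

The LL formula needs the same replacement. In addition, the factor 4 in their (2.13) does not arise when their (2.12) is minimized.

## APPENDIX A: PROOF OF THEOREM 2.1

All estimates are uniform in $h\in\mathcal H_n$ and in the indices, and hold with probability tending to one. We write $A\lesssim B$ if $A\le C_nB$, where $C_n=O_p(1)$ depends only on $(X,Z)$. By A6°, $\max_t|x_t|$, $1/Q_2$, and $1/Q_4$ are $\lesssim1$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

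A dot denotes $h\,\partial/\partial h$. Dotted quantities are needed only under C3(a), where $K'$ is taken to be bounded and zero outside $[-1,1]$.

We use three standard inequalities.

- *Chernoff.* A binomial variable with mean $\mu$ deviates from it by more than $\epsilon\mu$ with probability at most $2e^{-\epsilon^2\mu/3}$, for $0<\epsilon<1$.
- *Von Bahr and Esseen (1965).* Martingale differences satisfy $E|\sum e_t|^p\le2\sum E|e_t|^p$ for $1\le p\le2$.
- *Schur.* The operator norm of a matrix is at most its largest absolute row or column sum.

By the definition of $\beta$-mixing and induction, $j$ stretches of $\{Z_t\}$ separated by gaps of at least $k$ are within $(j-1)\tau_k$ of independent in total variation.

Put $\beta_t=\beta(Z_t)$, $f_t=f(Z_t)$, $v_{ts}=(Z_s-Z_t)/h$, and $\mathcal T=\{t:Z_t\in\mathcal M\}$. For $t\in\mathcal T$ define

$$A_t(L)=\frac1{nh}\sum_{s\ne t}x_s^2L(v_{ts}),\qquad J_{ts}=\frac{1\{|v_{ts}|\le1\}}{nh},\qquad\lambda_t=1+\sum_sJ_{ts}.$$

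Let $A_t=A_t(K)$ and $\Lambda=1+n^{-3/4}/h$. Rows of matrices, and entries of $b$, are zero for $t\notin\mathcal T$.

### Proof of Theorem 2.1

Let $\rho=nh+1/h$ and $D=\operatorname{diag}(M_t^{1/2})$, and set

$$H_{ts}=\frac{M_t^{1/2}x_tx_sK(v_{ts})}{nhA_t}\,1\{s\ne t\},\qquad b_t=\sum_sH_{ts}X_s(\beta_s-\beta_t).$$

Since $\sum_sH_{ts}X_s=M_t^{1/2}X_t$, we have $n^2CV(h)=\|Du-Hu-b\|^2$. Put $S=H^TH-2DH$ and $\omega=(H-D)^Tb$. As $H$ has zero diagonal, $\operatorname{tr}S=\|H\|_F^2$. Therefore

$$n^2CV_0(h)=\|b\|^2+\sigma_u^2\|H\|_F^2+\Xi,\qquad\Xi=u^TSu-\sigma_u^2\operatorname{tr}S+2\omega^Tu.\tag{A.1}$$

*The first term.* Lemma A.3 gives $\|b\|^2=nh\,\nu_2(Q_4/Q_2)\int M\beta'^2+o_p(\rho)$.

*The second term.* We have

$$h\|H\|_F^2=\frac1n\sum_{t\in\mathcal T}M_tx_t^2\frac{A_t(K^2)}{A_t^2}.$$

By Lemma A.1 the ratio equals $\nu_0/(Q_2f_t)+o_p(1)$ outside a set $\mathcal E$, whose contribution is $\lesssim n^{-1}\sum_{\mathcal E}\lambda_t=o_p(1)$. Lemma A.2 with $k=1$ gives $n^{-1}\sum_{\mathcal T}x_t^2M_t/f_t=Q_2\int M+o_p(1)$. Hence

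$$h\|H\|_F^2=\nu_0\int M+o_p(1).\tag{A.2}$$

*The third term.* Since $1/A_t\lesssim1$ and $|h\,\partial(nhA_t)/\partial h|\lesssim nh\lambda_t$,

$$|H_{ts}|\lesssim J_{ts},\qquad|\dot H_{ts}|\lesssim\lambda_tJ_{ts}.\tag{A.3}$$

Thus $|\dot b_t|\lesssim\sqrt n\,h\lambda_t^2$, and Lemma A.1(b) gives $\Lambda\|\dot b\|\lesssim nh\Lambda^2\le2\rho$. Lemma A.4 now yields $\Xi=o_p(\rho)$. This proves (i).

For (ii), let $h_0$ minimize $CV_{lc}$ over $h>0$. Then $\sqrt n\,h_0$ is the second term in (2.2), and it and its reciprocal are $O_p(1)$. So $\mathcal H_n$ contains a point $h_0(1+o_p(1))$. By (i), $CV_0/CV_{lc}\to1$ uniformly in probability. Comparing $\hat h_{lc}$ with that point gives

$$\frac12\Bigl(\frac{\hat h_{lc}}{h_0}+\frac{h_0}{\hat h_{lc}}\Bigr)=\frac{CV_{lc}(\hat h_{lc})}{CV_{lc}(h_0)}\le1+o_p(1).$$

Hence $\hat h_{lc}/h_0\to1$ in probability. ∎

**Lemma A.1.** There are sets $\mathcal E=\mathcal E_h\subset\mathcal T$, empty when $h\ge n^{-3/4}$, with the following properties.

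(a) For each Riemann integrable $L$ vanishing outside $[-1,1]$, $A_t(L)=Q_2f_t\int L+o_p(1)$ on $\mathcal T\setminus\mathcal E$. Moreover, $1/A_t\lesssim1$ on all of $\mathcal T$.

(b) $\lambda_t\lesssim\Lambda$, $\|J\|\lesssim\Lambda$, $\sum_{\mathcal T}\lambda_t^2\lesssim n$, and $\sum_{\mathcal E}\lambda_t^2=o_p(n)$.

*Proof.* Cut time into blocks of length $m=\lceil n^\theta\rceil$, where $1/(a+1)<\theta<1/4$. Cut the line into cells of length $\ell=(\ln n)^2/n$, and keep the cells $I\subset U$. Their probabilities $\pi_I$ are of exact order $\ell$. Let $\mathcal R$ be the set of times at which such a cell is revisited within a block. By C2, $E|\mathcal R|\le Cnm\ell=o(n^{1/4})$.

By C2 and Bonferroni's inequality, a block visits $I$ with probability $m\pi_I(1+O(m\ell))$. The odd blocks are within $(n/m)\tau_m\to0$ of independent, and so are the even blocks. Apply Chernoff's bound to the number of blocks of each parity that visit $I$. The means are of order $(\ln n)^2$ and there are $O(n)$ cells. So, for each fixed $r\in(0,1]$ and uniformly in $I$,

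$$\#\{s\le nr:\ s\notin\mathcal R,\ Z_s\in I\}=n\pi_I(r+o_p(1)).$$

By A6°, $x_s^2$ is uniformly close, with high probability, to a step function of $s/n$ on a sufficiently fine fixed partition. Consequently, for $j=0,2$,

$$\sum_{s\notin\mathcal R}x_s^j1\{Z_s\in I\}=n\pi_I(Q_j+o_p(1)).$$

Bracket $L$ by its infimum and supremum on each rescaled cell. The mesh $\ell/h$ tends to zero, so uniformly over $z$ within $h$ of $\mathcal M$,

$$\frac1{nh}\sum_{s\notin\mathcal R}x_s^jL\Bigl(\frac{Z_s-z}h\Bigr)=Q_jf(z)\int L+o_p(1).\tag{A.4}$$

Omitting $s=t$ changes this by $o_p(1)$, and restoring $\mathcal R$ can only increase $A_t$. Thus $1/A_t\lesssim1$. Taking $j=0$ shows that each window $[z-h,z+h]$ contains $\lesssim nh+n^{1/4}=nh\Lambda$ observations. This bounds $\lambda_t$ and the row and column sums of $J$, hence also $\|J\|$.

If $h\ge n^{-3/4}$, restoring $\mathcal R$ changes (A.4) by $o_p(1)$, and we take $\mathcal E$ empty. Otherwise, let $\mathcal E$ consist of those $t\in\mathcal T$ with $|Z_t-Z_s|\le h$ for some $s\in\mathcal R$. In both cases (a) holds and $\lambda_t\lesssim1$ on $\mathcal T\setminus\mathcal E$. In the second case $|\mathcal E|\lesssim|\mathcal R|n^{1/4}=o_p(n^{1/2})$ and $\lambda_t^2\lesssim n^{1/2}$, which completes (b). ∎

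Call $\psi:\mathbb R^k\to\mathbb R$ *degenerate* if its integral against $f$ in any one argument vanishes identically.

**Lemma A.2.** Let $k\le3$, let $\mathcal I\subset\{1,\dots,n\}^k$ be nonrandom, and let $w_{\mathbf t}$ be a fixed monomial in $x_{t_1},\dots,x_{t_k}$. Let $\psi=\psi_h$ be nonrandom, uniformly bounded, and degenerate, and write $\psi_{\mathbf t}=\psi(Z_{t_1},\dots,Z_{t_k})$. If $k\ge2$, assume $E|\psi_{\mathbf t}|\le Ch$ on $\mathcal I$. Under C3(a), assume also that $\psi$ is absolutely continuous in $h$ and that $\dot\psi$ is likewise bounded, degenerate, and subject to this moment bound. Then

$$\sup_{h\in\mathcal H_n}\Bigl|\sum_{\mathbf t\in\mathcal I}w_{\mathbf t}\psi_{\mathbf t}\Bigr|=\begin{cases}o_p(n),&k=1,2,\\ o_p(n^{3/2}),&k=3.\end{cases}$$

*Proof.* Let $\eta=1$ if $k=1$, and $\eta=n^{-1/3}$ otherwise. List the $2k$ indices of a pair $(\mathbf t,\mathbf t')$, and let $d$ be the greatest distance from an entry to its nearest other entry. If $d\ge1$, that entry is isolated. Making its observation, the earlier ones, and the later ones three independent groups costs at most $2\tau_d$ in total variation. It also makes $E\psi_{\mathbf t}\psi_{\mathbf t'}$ vanish, by degeneracy. Hence

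$$|E\psi_{\mathbf t}\psi_{\mathbf t'}|\le C\min(\eta,d^{-a}).$$

For $y\ge1$, a list with $d\le y$ forms at most $k$ clusters of diameter $O(y)$, so there are at most $C(ny)^k$ such lists. Sum over $d\le\eta^{-1/a}$ and then over dyadic ranges of $d$. Since $a>k$,

$$\sum_{\mathbf t,\mathbf t'\in\mathcal I}|E\psi_{\mathbf t}\psi_{\mathbf t'}|\le Cn^k\eta^{1-k/a}.\tag{A.5}$$

It remains to insert the weights, which may depend on $Z$. Let $(\Delta_i)$ list $x_0$ and the increments of $x$ over all dyadic intervals $(j2^l,(j+1)2^l]\subset(0,n]$, with $j,l\ge0$. By C1, $\sum\Delta_i^2=O_p(\ln n)$. The binary expansion of $t$ writes $x_t$ as a sum of $O(\ln n)$ of the $\Delta_i$.

If $w$ has degree $e$, multiplying out gives $w_{\mathbf t}=\sum_{\mathbf i\in\mathcal D(\mathbf t)}\Delta_{i_1}\cdots\Delta_{i_e}$, where $\mathcal D(\mathbf t)$ is a nonrandom set of $O((\ln n)^e)$ ordered tuples. Define the vector $T$ by $T_{\mathbf i}=\sum_{\mathbf t\in\mathcal I:\,\mathbf i\in\mathcal D(\mathbf t)}\psi_{\mathbf t}$. The Cauchy–Schwarz inequality gives

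$$\Bigl|\sum_{\mathbf t}w_{\mathbf t}\psi_{\mathbf t}\Bigr|\le\Bigl(\sum_i\Delta_i^2\Bigr)^{e/2}\|T\|,$$

and (A.5) gives

$$E\|T\|^2=\sum_{\mathbf t,\mathbf t'}|\mathcal D(\mathbf t)\cap\mathcal D(\mathbf t')|\,E\psi_{\mathbf t}\psi_{\mathbf t'}\le C(\ln n)^en^k\eta^{1-k/a}.$$

The same bound holds for $\dot T$. Now $\sup_h\|T\|$ is at most the sum of $\|T\|$ over the grid, or $\|T(\underline h)\|+\int\|\dot T\|\,dh/h$. The supremum in the lemma is therefore $O_p\bigl((\ln n)^Cn^{k/2}\eta^{(1-k/a)/2}\bigr)$, which suffices. ∎

**Lemma A.3.** For the LC estimator, $\|b\|^2=nh\,\nu_2(Q_4/Q_2)\int M\beta'^2+o_p(nh+1/h)$.

*Proof.* For $z\in\mathcal M$ let

$$g(z,y)=\frac{M(z)^{1/2}}{f(z)}\,\frac{\beta(y)-\beta(z)}h\,K\Bigl(\frac{y-z}h\Bigr),$$

and let $g(z,y)=0$ for other $z$. Then $b_t=(f_t/A_t)\tilde b_t$, where $\tilde b_t=n^{-1/2}x_t\sum_sx_s^2g(Z_t,Z_s)$.

By the symmetry of $K$, $\mu(z)=\int g(z,y)f(y)\,dy=O(h^2)$. Let $\gamma(z,y)=g(z,y)-\mu(z)$, and define $b^\circ$ like $\tilde b$ with $\gamma$ in place of $g$. Then $\|\tilde b-b^\circ\|^2\lesssim n^2h^4=o(nh)$. Put

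$$\Gamma(y,y')=\frac1h\int\gamma(z,y)\gamma(z,y')f(z)\,dz.$$

The substitution $y=z+hv$ gives

$$\bar\Gamma:=E\Gamma(Z_1,Z_1)=\nu_2\int M\beta'^2+O(h).$$

Expanding the square yields the identity

$$\|b^\circ\|^2=n^{-1}V_3+hQ_2\bigl(V_2+V_1+nQ_4\bar\Gamma\bigr),$$

where

$$\begin{aligned}V_3&=\sum_{t,s,s'}x_t^2x_s^2x_{s'}^2\bigl[\gamma(Z_t,Z_s)\gamma(Z_t,Z_{s'})-h\Gamma(Z_s,Z_{s'})\bigr],\\ V_2&=\sum_{s\ne s'}x_s^2x_{s'}^2\,\Gamma(Z_s,Z_{s'}),\qquad V_1=\sum_sx_s^4\bigl[\Gamma(Z_s,Z_s)-\bar\Gamma\bigr].\end{aligned}$$

All three kernels are degenerate by construction, and so are their dotted versions. Moreover,

$$\begin{aligned}|\gamma|+|\dot\gamma|&\le C\,1\{z\in\mathcal M,\ 0<|y-z|\le h\}+Ch,\\ |\Gamma|+|\dot\Gamma|&\le C\,1\{y,y'\in U,\ |y-y'|\le2h\}+Ch.\end{aligned}$$

With C2, these bounds verify the hypotheses of Lemma A.2. Thus $V_1$ and $V_2$ are $o_p(n)$, and $n^{-1}V_3=o_p(\sqrt n)$. Since $\rho=nh+1/h\ge\sqrt n$,

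$$\|\tilde b\|^2=nh\,Q_2Q_4\,\nu_2\int M\beta'^2+o_p(\rho).$$

If $h\ge n^{-3/4}$, then $f_t/A_t=1/Q_2+o_p(1)$ on all of $\mathcal T$, and the claim follows. If $h<n^{-3/4}$, then $nh=o(\rho)$ and $\|b\|^2\lesssim\|\tilde b\|^2=o_p(\rho)$, so it holds again. ∎

**Lemma A.4.** Let $\rho(h)\ge1/h$ be smooth and nonrandom, with $|\dot\rho|\le4\rho$. Let $H$ and $b$ be functions of $(X,Z,h)$, absolutely continuous in $h$ under C3(a). Suppose that $H$ has zero diagonal and satisfies (A.3), that $\|b\|^2\lesssim\rho$, and that $\Lambda\|\dot b\|\lesssim\rho$. Then $\Xi$ in (A.1) is $o_p(\rho)$ uniformly in $h$.

*Proof.* Since $nh\ge1$, we have $\Lambda\le1+h^{-1/4}\le2\rho^{1/4}$. By Lemma A.1(b),

$$\sum_{t,s}\lambda_tJ_{ts}^2\le\frac1{nh}\sum_{\mathcal T}\lambda_t^2\lesssim\rho.$$

So (A.3) gives $\|H\|\lesssim\Lambda$, $\|H\|_F\lesssim\rho^{1/2}$, $\|\dot H\|\lesssim\Lambda^2$, and $\|\dot H\|_F\lesssim\Lambda\rho^{1/2}$. It follows that

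$$\|S\|_F+\|\omega\|\lesssim\rho^{3/4},\qquad\|\dot S\|_F+\|\dot\omega\|\lesssim\rho,\qquad\sum_s\bigl(|S_{ss}|+|\dot S_{ss}|\bigr)\lesssim\rho.$$

The last bound uses $S_{ss}=\sum_tH_{ts}^2$.

Let $p=\min(q/2,2)>1$, and let $|\cdot|_p$ be the $L^p$ norm conditional on $(X,Z)$. By A3, the products $u_su_t$ with $s<t$ are orthogonal, the $u_t$ are orthogonal, and the $u_t^2-\sigma_u^2$ are martingale differences bounded in $L^p$. The von Bahr–Esseen inequality therefore gives

$$|\Xi|_p\le C\Bigl\{\|S\|_F+\|\omega\|+\Bigl(\sum_s|S_{ss}|^p\Bigr)^{1/p}\Bigr\},$$

and the same holds with dots. Also $\sum_s|S_{ss}|^p\le\|S\|_F^{p-1}\sum_s|S_{ss}|$, and $\rho\ge n^{1/3}$. For $F=\Xi/\rho$ we obtain

$$|F|_p\lesssim n^{-c},\qquad|\dot F|_p\lesssim1,\qquad c=\frac{p-1}{12p}.$$

Under C3(b), sum over the grid. Under C3(a), use

$$\sup_h|F|^p\le|F(\underline h)|^p+p\int_{\underline h}^{\bar h}|F|^{p-1}|\dot F|\,\frac{dh}h.$$

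By Hölder's inequality, the right side has conditional mean $\lesssim n^{-c(p-1)}\ln n$. The conditional Markov inequality finishes the proof in both cases. ∎

## APPENDIX B: PROOF OF THEOREM 2.2

Take $\rho=n^2h^4+1/h$ and $\mathbf v_{ts}=(1,v_{ts})^T$, and set

$$G_t=\frac1{nh}\sum_{s\ne t}x_s^2K(v_{ts})\mathbf v_{ts}\mathbf v_{ts}^T,\qquad H_{ts}=\frac{M_t^{1/2}x_tx_sK(v_{ts})}{nh}\,(1,0)G_t^{-1}\mathbf v_{ts}\,1\{s\ne t\}.$$

Since $\sum_sH_{ts}X_s\mathbf v_{ts}^T=M_t^{1/2}X_t(1,0)$, identity (A.1) holds for the LL estimator with

$$b_t=\sum_sH_{ts}X_s\bigl[\beta_s-\beta_t-\beta'(Z_t)(Z_s-Z_t)\bigr].$$

By Lemma A.1, $G_t=Q_2f_t\operatorname{diag}(1,\kappa_2)+o_p(1)$ on $\mathcal T\setminus\mathcal E$. Restoring $\mathcal R$ in (A.4) adds a positive semidefinite matrix, so $\|G_t^{-1}\|\lesssim1$ on all of $\mathcal T$. As $\|\dot G_t\|\lesssim\lambda_t$, (A.3) holds. Outside $\mathcal E$, $H_{ts}$ is its LC counterpart times $1+o_p(1)$, so (A.2) holds too.

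The bracket in $b_t$ does not depend on $h$. For $|v_{ts}|\le1$ it equals $h^2\{\beta''(Z_t)v_{ts}^2/2+o(1)\}$. Therefore

$$b_t=\sqrt n\,h^2\bigl\{M_t^{1/2}x_t\kappa_2\beta''(Z_t)/2+o_p(1)\bigr\}\quad\text{on }\mathcal T\setminus\mathcal E,$$

while $|b_t|\lesssim\sqrt n\,h^2\lambda_t$ and $|\dot b_t|\lesssim\sqrt n\,h^2\lambda_t^2$ on all of $\mathcal T$. Lemma A.1(b) and Lemma A.2 with $k=1$ give

$$\|b\|^2=n^2h^4\Bigl\{\tfrac14\kappa_2^2Q_2\int Mf\beta''^2+o_p(1)\Bigr\},\qquad\Lambda\|\dot b\|\lesssim\Lambda^2nh^2\lesssim\rho.$$

Lemma A.4 now proves (i). If $h_0$ minimizes the leading term, the value of that term at $yh_0$ is $(y^4+4/y)/5$ times its minimum. The comparison used for Theorem 2.1(ii) then proves (ii). ∎

## REFERENCES

Arcones, M. A. (1998), "The Law of Large Numbers for U-Statistics Under Absolute Regularity," *Electronic Communications in Probability*, 3, 13–19.

Bandi, F. M., Corradi, V., and Wilhelm, D. (2016), "Possibly Nonstationary Cross-Validation," cemmap Working Paper CWP11/16.

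Gallagher, P. X. (1967), "The Large Sieve," *Mathematika*, 14, 14–20.

Hansen, B. E. (1992), "Convergence to Stochastic Integrals for Dependent Heterogeneous Processes," *Econometric Theory*, 8, 489–500.

——— (2008), "Uniform Convergence Rates for Kernel Estimation With Dependent Data," *Econometric Theory*, 24, 726–748.

Härdle, W., and Marron, J. S. (1985), "Optimal Bandwidth Selection in Nonparametric Regression Function Estimation," *The Annals of Statistics*, 13, 1465–1481.

Hart, J. D., and Vieu, P. (1990), "Data-Driven Bandwidth Choice for Density Estimation Based on Dependent Data," *The Annals of Statistics*, 18, 873–890.

Li, K.-C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Phillips, P. C. B., and Wang, Y. (2023), "When Bias Contributes to Variance: True Limit Theory in Functional Coefficient Cointegrating Regression," *Journal of Econometrics*, 232, 469–489.

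Sun, Y., and Li, Q. (2011), "Data-Driven Bandwidth Selection for Nonstationary Semiparametric Models," *Journal of Business & Economic Statistics*, 29, 541–551.

von Bahr, B., and Esseen, C.-G. (1965), "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *The Annals of Mathematical Statistics*, 36, 299–303.

Wang, Y., and Phillips, P. C. B. (2024), "Limit Theory of Local Polynomial Estimation in Functional Coefficient Regression," Cowles Foundation Discussion Paper 2398.

Yoshihara, K. (1976), "Limiting Behavior of U-Statistics for Stationary, Absolutely Regular Processes," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 35, 237–252.
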